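# ON ARBITRARILY SMALL RATE EXPONENTS IN THE GRID-BASED VARIANCE REDUCTION OF HAMILTONIAN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be the Metropolized Hamiltonian Monte Carlo kernel on $\mathbb R$ with step size $h$ and $T$ leapfrog steps. Consider estimating $\mathbb E_\pi(f)$ by ergodic averages of $f+P\phi-\phi$, where $\phi$ has at most $m$ monotone pieces. This covers, on any grid, the Mijatović–Vogrinc scheme that Su and Yao (2025) adapted to this sampler. For every $h>0$, $T\ge3$, and $\varepsilon>0$, we construct a smooth subquadratic potential satisfying Su and Yao's assumptions for which every such $\phi$ leaves an asymptotic variance of at least $cm^{-\varepsilon}$. The bound holds for all $f$ outside a closed proper subspace of a weighted $C^1$ space, including $\cos(tx)$ for all but finitely many $t$. If $h<2$ and $T$ is large, the same happens for a potential with $|U''-1|\le\varepsilon$ everywhere. Three steps are necessary: for $T\le2$, under our tail assumptions, step functions attain $O(m^{-2}\log^6m)$.

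*Keywords:* Control variates; leapfrog integrator; lower bound; Poisson equation; Weierstrass function

2020 Mathematics Subject Classification: Primary 60J22; Secondary 60J05, 65C05

## 1. Introduction and main results

Let $\pi\propto e^{-U}$ be a target distribution on $\mathbb R$, and let $P$ be a geometrically ergodic Markov kernel that is reversible for $\pi$. The error of the ergodic average of $g\in L^2(\pi)$ is measured by the asymptotic variance
$$\sigma_\pi^2(g)=\mathrm{Var}_\pi(g)+2\sum_{k\ge1}\mathrm{Cov}_\pi(g,P^kg).$$
Replacing a test function $f$ by $f+P\phi-\phi$ preserves the mean. It removes all of the variance when $\phi$ is a solution $\hat f$ of the Poisson equation
$$\hat f-P\hat f=f-\mathbb E_\pi(f).\tag{1.1}$$
Explicit solutions exist for special samplers [3, 9], but usually $\hat f$ has to be approximated. We ask how fast the variance can decrease as the approximation is refined.

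### 1.1. Metropolized Hamiltonian Monte Carlo

Fix a step size $h>0$ and a number of steps $T\ge1$, and put $F(x)=2x-h^2U'(x)$. Starting from position $x_0$ and momentum $v$, the leapfrog integrator produces
$$x_1=\tfrac12F(x_0)+hv,\qquad x_{k+1}=F(x_k)-x_{k-1},\qquad hv_T=\tfrac12F(x_T)-x_{T-1}.\tag{1.2}$$
Metropolized Hamiltonian Monte Carlo (HMC) draws $v\sim\mathcal N(0,1)$ and moves from $x_0$ to $x_T$ with probability
$$\min\{1,\exp(U(x_0)+v^2/2-U(x_T)-v_T^2/2)\}.$$
From now on, $P$ denotes this kernel.

### 1.2. The approximation scheme

Mijatović and Vogrinc [11] partition the state space, solve the Poisson equation of a finite chain on the cells, and take $\phi$ to be the resulting step function. For Metropolis–Hastings kernels with sufficiently regular proposal densities, they bound the variance by a multiple of the squared mesh plus a tail term [11, Section 4].

Su and Yao [13] adapted the scheme to HMC, building on the ergodicity results of [6]. Their Theorem 1.2 asserts that the variance tends to zero. For subquadratic potentials it is stated for all $h$ and $T$. In [13, Section 7] they ask for a quantitative version in the manner of [11].

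We show that, in this generality, there is no rate with a fixed positive exponent. The obstruction lies in $\hat f$ itself, so adapted grids and piecewise polynomials do not remove it.

### 1.3. Main results

We call $U\in C^\infty(\mathbb R)$ *admissible* if it satisfies one of the following assumptions.

**Assumption 1.1.** *There are $l\in(1,2)$ and $L>0$ such that $|U^{(k)}(x)|\le L(1+|x|)^{l-k}$ for $k=2,3$ and all $x$, and such that $xU'(x)\ge|x|^l/L$ and $U''(x)U'(x)^2\ge|x|^{3l-4}/L$ for all large $|x|$.*

**Assumption 1.2.** *For some $\kappa>0$, $U'(x)-\kappa x$ is a Schwartz function, and $2-h^2\kappa=2\cos\theta$ with $\theta/\pi$ irrational.*

Assumption 1.1 implies Assumptions 1.1 and 1.2 of [13] with $l<2$. Each of our assumptions is preserved when a Schwartz function is added to $U'$.

Let $V_r(x)=e^{r|x|}$, $V=V_1$, and $\|f\|_V=\sup|f|/V$. Test functions are taken from the Banach space $\mathcal C$ of $C^1$ functions with finite norm $\|f\|_V+\|f'\|_V$.

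Let $\mathcal M_m$ consist of those $\phi\in L^2(\pi)$ for which $\mathbb R$ splits into at most $m$ intervals on each of which $\phi$ is monotone. It contains the step functions with $m$ steps and the polynomials of degree at most $m$. Put
$$\mathcal V_m(f)=\inf_{\phi\in\mathcal M_m}\sigma_\pi^2(f+P\phi-\phi).$$

**Definition 1.1.** The kernel $P$ is *$\varepsilon$-slow* if there is a closed linear subspace $\mathcal L\subset\mathcal C$ with the following properties.

(i) For each $f\in\mathcal C\setminus\mathcal L$ there is $c>0$ such that $\mathcal V_m(f)\ge cm^{-\varepsilon}$ for all $m\ge1$.

(ii) $\mathcal L$ contains $\cos(tx)$ for only finitely many $t\in\mathbb R$, and omits at least one power $x^{2k}$.

**Theorem 1.1.** (Three or more steps.) *Let $h>0$ and $T\ge3$, and let $U_0$ be admissible with $U_0'(0)=0$. For every $\varepsilon>0$ there is a potential $U$, with $U'-U_0'$ Schwartz and $\|U-U_0\|_{C^1}\le\varepsilon$, whose kernel is $\varepsilon$-slow.*

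These potentials have large curvature on a small set. Long trajectories make large curvature unnecessary, however small the step size is.

**Theorem 1.2.** (Small changes of curvature.) *Let $h>0$, and let $U_0$ be admissible with $U_0'(0)=0$ and $0<h^2U_0''(0)<4$. For every $\varepsilon>0$ there are $C$ and $T_0$ with the following property. For each $T\ge T_0$ there is a potential $U$, with $U'-U_0'$ Schwartz and $\|U-U_0\|_{C^2}\le\varepsilon$, whose kernel is $(CT^{-1}\log T)$-slow.*

The condition $T\ge3$ in Theorem 1.1 is sharp.

**Proposition 1.1.** *If $U$ is admissible, $T\le2$, and $f\in\mathcal C$, then $\mathcal V_m(f)=O(m^{-2}\log^6m)$, and step functions attain this bound.*

The idea is to make $x_T$ independent of the momentum on a small set of trajectories, and equal there to an expanding map of $x_0$ with many branches. If these trajectories have probability about $\lambda^2$ and the expansion factor is $A$, then $\hat f$ inherits oscillations of size about $\lambda^{2n}$ at scale $A^{-n}$. We make $\log A$ much larger than $\log(1/\lambda)$.

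That expanding maps produce Weierstrass-type functions, with an alternative between smoothness and roughness, is classical [1, 8]. Fractal value functions in control problems appear in [4, 14], and [4] derives lower bounds for piecewise linear approximation. Prescribing derivatives along a periodic orbit is the idea of Franks' lemma [7]. Expansion along leapfrog orbits of strongly convex potentials is used in [2] to force rejections, and analyticity is used in [5] to exclude degenerate sets of trajectories. To our knowledge, the new points are the realization of an expanding map inside the HMC kernel and the proof that the rest of the kernel, including the time reversal of that map, cannot cancel it.

Section 2 records properties of the kernel, Section 3 constructs the potentials, and Section 4 proves the theorems. Section 5 gives two applications, and Section 6 discusses the scope of the results. The appendices contain the more technical proofs, including that of Proposition 1.1.

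### 1.4. Notation

We write $\Delta_t\phi=\phi(\cdot+t)-\phi$, $\|\phi\|_{C^k}=\max_{j\le k}\sup|\phi^{(j)}|$, and $\|\phi\|_J$ for the norm of $L^2(J,dx)$. The Lebesgue measure of a set $B$ is $|B|$. In angles and Gaussian constants, $\pi$ is the number.

Positive constants $C,c$ may depend on $U,h,T$, while $C_0,c_0$ depend only on $U_0$ and $h$. Both kinds may change from line to line.

The continuants are defined by $K()=1$, $K(z_1)=z_1$, and
$$K(z_1,\dots,z_n)=z_nK(z_1,\dots,z_{n-1})-K(z_1,\dots,z_{n-2}).$$

## 2. Properties of HMC

Let $U$ be admissible. We label a trajectory by $(x,y)=(x_0,x_1)$, so that $v=(y-F(x)/2)/h$. Put
$$X(x,y)=x_T,\qquad\iota(x,y)=(x_T,x_{T-1}),\qquad H(x,y)=U(x)+v^2/2.$$
By (1.2), $\iota$ is an involution that preserves Lebesgue measure. Its first and second derivatives are bounded, because $F'$ and $F''$ are. Moreover,
$$\partial_yX=K(F'(x_1),\dots,F'(x_{T-1})).$$
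The kernel takes the form
$$P\phi(x)=(1-a(x))\phi(x)+\int w(x,y)\phi(X(x,y))\,dy,\tag{2.1}$$
where
$$w=\frac{e^{U(x)}}{h\sqrt{2\pi}}\min\{e^{-H},e^{-H\circ\iota}\},\qquad a(x)=\int w(x,y)\,dy\le1.$$

We have $w\le Ce^{-v^2/2}$, and both $|X|$ and the almost everywhere defined $|\nabla\log w|$ are at most $C(1+|x|+|v|)$. Hence $W(x,y)=C(1+|x|)e^{-v^2/4}$ bounds both $w$ and its Lipschitz constant on the unit disc around $(x,y)$. We fix $r\ge1$ so large that
$$\int W(x,y)V(X(x,y))\,dy\le CV_r(x).\tag{2.2}$$

**Lemma 2.1.** *The kernel $P$ is $V_b$-uniformly geometrically ergodic for every $b>0$.*

Under Assumption 1.1 this holds for all $h$ and $T$ by [6]; see also [13, Remark 1.1]. The other case is proved in Appendix A.

Thus, for $f\in\mathcal C$, the series $\hat f=\sum_{n\ge0}(P^nf-\mathbb E_\pi(f))$ converges locally uniformly to a continuous solution of (1.1), and $\|\hat f\|_V\le C\|f\|_V$. A reversible geometrically ergodic kernel has norm $\rho<1$ on the mean-zero subspace of $L^2(\pi)$ [12].

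**Lemma 2.2.** *We have $a\ge1-\rho$. For $f\in\mathcal C$ and $\phi\in L^2(\pi)$,*
$$(1-\rho^2)\mathrm{Var}_\pi(\hat f-\phi)\le\sigma_\pi^2(f+P\phi-\phi)\le\mathrm{Var}_\pi(\hat f-\phi).$$

*Proof.* For an interval $B$,
$$(1-\rho)\pi(B)(1-\pi(B))\le\langle\mathbf 1_B,(I-P)\mathbf 1_B\rangle_\pi\le\int_Ba\,d\pi.$$
Since $a$ is continuous, shrinking $B$ gives the first claim. Next, let $e$ be the centred version of $\hat f-\phi$. The centred version of $f+P\phi-\phi$ is $(I-P)e$, whose asymptotic variance is $\langle e,(I-P^2)e\rangle_\pi$. □

**Lemma 2.3.** *There is $c>0$ such that $w(x,y)\le Ce^{-c(x^2+y^2)}$ whenever $|\partial_yX(x,y)|\le c$.*

*Proof.* It suffices to show that $|x|\le C(1+|v|)$ at such points. Otherwise there is a sequence along which $|x|\to\infty$, $v/x\to0$, and $\partial_yX\to0$.

At infinity $F'\to2\cos\theta$, where $\theta=0$ under Assumption 1.1. Induction in (1.2) gives $x_k/x\to\cos k\theta\ne0$. Hence $\partial_yX$ tends to $K(2\cos\theta,\dots,2\cos\theta)$, which equals $T$ or $\sin T\theta/\sin\theta$. Neither value is zero. □

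## 3. Construction of the potentials

Fix an admissible $U_0$, put $F_0(x)=2x-h^2U_0'(x)$, and let $T\ge3$. The construction uses the following data:

- a length $\ell\in(0,\frac12]$ and points $b_0,\dots,b_T\in[-\frac12,\frac12]$, with $b_T=b_0$ and $|b_i-b_j|>2\ell$ for $1\le i<j\le T-1$;
- real slopes $\gamma_1,\dots,\gamma_{T-2}$ that are algebraically independent over $\mathbb Q$.

Let $(p_k)$ and $(q_k)$, $0\le k\le T-1$, solve $z_{k+1}=\gamma_kz_k-z_{k-1}$ with $(p_0,p_1)=(1,0)$ and $(q_0,q_1)=(0,1)$. Then $p_kq_{k+1}-p_{k+1}q_k=1$. Algebraic independence shows that $p:=p_{T-1}$ and $q_{T-1}$ are nonzero. Define
$$A=-\frac1{q_{T-1}},\qquad\gamma_{T-1}=\frac{q_{T-2}}{q_{T-1}},\qquad\bar\gamma=\frac{p_{T-2}}p,\qquad Q=\max_{0\le k<T}\Big(|q_k|+\Big|\frac{p_k}p\Big|\Big).$$
Note that $\gamma_{T-1}-\bar\gamma=A/p$ and $Q\ge\max\{1,1/|p|\}$.

**Definition 3.1.** A *design* consists of these data and a number $\lambda>0$ such that
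$$\lambda\le\min\{\lambda_0,\ell/(2Q)\},\qquad A\ge\lambda^{-12}.$$
Here $\lambda_0\le1/8$ is a constant, depending only on $U_0$ and $h$, that is fixed in the proof of Proposition 4.2.

Given a design, put
$$\omega=\frac{8\lambda^2}{A|p|},\qquad J=[b_0-A\omega,\,b_0+A\omega].$$
Then $A\omega\le\ell/2$, so $J\subset[-1,1]$ and $|J|\le1$.

Fix a smooth $1$-periodic function $\psi$ with $\|\psi\|_{C^1}\le1$ and $\psi(z)=z$ for $|z|\le1/8$. Define
$$G_k(\xi)=b_{k-1}+b_{k+1}+\begin{cases}\gamma_k\xi,&1\le k\le T-2,\\ \bar\gamma\xi+A\omega\,\psi\big(\xi/(p\omega)\big),&k=T-1.\end{cases}$$
A *template* is a function $F_*$ with $F_*-F_0\in C_c^\infty$ and $F_*(b_k+\xi)=G_k(\xi)$ for $|\xi|\le\ell/2$ and $1\le k<T$. It is affine with slope $\gamma_k$ on each component of $E_k$, where
$$E_1=b_1+[-\lambda^2,\lambda^2],\qquad E_k=b_k+[-\ell/2,\ell/2]\quad(2\le k\le T-2),$$
$$E_{T-1}=b_{T-1}+p\omega\bigcup_{j\in\mathbb Z,\ |j|\le A/2}[j-\tfrac18,j+\tfrac18].$$
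Write $E=\bigcup_kE_k$ and $\xi_k=x_k-b_k$.

**Lemma 3.1.**

(i) *If $F=F_*$, $x_0\in J$, and $|\xi_1|\le\lambda$, then $x_0,\dots,x_T\in[-1,1]$.*

(ii) *Let $F$ be any $C^1$ function equal to $F_*$ on $E$. The set $D=\{(x,y):x_k\in E_k\text{ for }1\le k<T\}$ is the disjoint union of the parallelograms*
$$D_j=\Big\{|\xi_1|\le\lambda^2,\ \Big|\xi_0-j\omega-\frac{\xi_1}{Ap}\Big|\le\frac\omega8\Big\},\qquad|j|\le A/2.$$
*It is disjoint from $\iota D$, and no side of any $D_j$ or $\iota D_j$ is parallel to the $y$-axis. Moreover,*
$$\xi_T=A(\xi_0-j\omega)\ \text{ on }D_j,\qquad\xi_T=j\omega+\xi_0/A\ \text{ on }\iota D_j.\tag{3.1}$$

*Proof.* In (i), induction gives, for $1\le k<T$,
$$\xi_k=p_k\xi_0+q_k\xi_1,\qquad|\xi_k|\le8\lambda^2|p_k/p|+\lambda|q_k|\le\ell/2.$$
Since $\bar\gamma p-p_{T-2}=0$ and $\bar\gamma q_{T-1}-q_{T-2}=1/p$, we obtain
$$\xi_{T-1}=p\xi_0-\frac{\xi_1}A,\qquad\xi_T=\frac{\xi_1}p+A\omega\,\psi\Big(\frac{\xi_{T-1}}{p\omega}\Big).\tag{3.2}$$
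Hence $|\xi_T|\le\ell$, which proves (i).

In (ii), the same formulas hold for trajectories in $D$ and for trajectories starting in some $D_j$. The first equation in (3.2) therefore identifies $D$ with $\bigcup_jD_j$. On $D_j$, the second equation reads
$$p\xi_T=\xi_1+A(\xi_{T-1}-jp\omega).$$
This gives (3.1), the formula on $\iota D_j$ following by time reversal. It also shows that the sides of $\iota D_j$ are level sets of $y$ or of $px-Ay$. Finally, $y\in E_1$ on $D$, whereas $y\in E_{T-1}$ on $\iota D$. □

Thus $\partial_yX=0$ on $D\cup\iota D$. A further small perturbation removes every other degeneracy of positive measure.

**Lemma 3.2.** *Every neighbourhood of zero in Schwartz space contains a function $\zeta$, vanishing on $E$, for which $F=F_*+\zeta$ satisfies*
$$\big|\{y:\partial_yX(x,y)=0,\ (x,y)\notin D\cup\iota D\}\big|=0\quad\text{for every }x\in\mathbb R.\tag{3.3}$$

The proof is in Appendix B. Take such a $\zeta$, small enough that the trajectories with initial data as in Lemma 3.1(i) stay in $[-2,2]$, and put
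$$U(x)=U_0(x)-h^{-2}\int_{-\infty}^x(F-F_0).$$
This potential is admissible. If also $\|U-U_0\|_{C^1}\le1$, we say that $U$ is *built on the design*. For such a $U$, define
$$S\phi(x)=\int\mathbf 1_D\,w\,\phi(X)\,dy,\qquad\tilde S\phi(x)=\int\mathbf 1_{\iota D}\,w\,\phi(X)\,dy.$$
Both functions vanish outside $J$. We also need the seminorm
$$[\phi]=\|\tau\phi\|_J\le\|\phi\|_J,\qquad\tau(x)=\Big(1-\frac{4|x-b_0|}{A\omega}\Big)_+.$$

**Lemma 3.3.** *If $U$ is built on a design, then $a\ge c_0\lambda$ on $J$, and*
$$c_0\lambda^2[\phi]\le[S\phi]\le\|S\phi\|_J\le C_0\lambda^2[\phi],\qquad\|\tilde S\phi\|_J\le C_0\lambda^2\|\phi\|_J.$$

*Proof.* On trajectories contained in $[-2,2]$ we have $c_0\le w\le C_0$. Integrating over $|\xi_1|\le\lambda$ gives the bound on $a$.

The slice of $D_j$ above $x=b_0+j\omega+z$ has length $2\lambda^2(1-4|z|/\omega)_+$. By (3.1), for $|z|\le\omega/4$,
$$c_0\lambda^2|\tau\phi|(b_0+Az)\le|S\phi|(b_0+j\omega+z)\le C_0\lambda^2|\tau\phi|(b_0+Az).$$
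Each $j$ thus contributes an amount comparable to $\lambda^4[\phi]^2/A$ to $\|S\phi\|_J^2$, and there are at most $A+1$ indices. At least $A/16$ of them satisfy $|j|\le A/16$, and on the corresponding intervals $\tau\ge1/2$. This proves the bounds on $S$.

Finally, the change of variables $\iota$ gives $\int|g\,\tilde S\phi|\,dx\le C_0\int|\phi|\,S|g|\,dx$. The bound on $\tilde S$ follows by duality. □

## 4. Proofs of main results

We first reduce the variance bound to a statement about increments of $\hat f$.

**Proposition 4.1.** *Let $U$ be admissible, $f\in\mathcal C$, and $0<s\le1/4$. Suppose that, for some $c_f>0$,*
$$\sup_{|t|\le\delta}\|\Delta_t\hat f\|_{[-1,1]}\ge c_f\delta^s\quad\text{for all }\delta\in(0,1].$$
*Then $\inf_mm^{4s}\mathcal V_m(f)>0$.*

*Proof.* Let $\phi\in\mathcal M_m$. After adding a constant, we may assume that $\hat f-\phi$ has mean zero. Put $M=\sup_{[-2,2]}|\hat f|$, and let $\bar\phi$ be $\phi$ truncated to $[-M,M]$. The total variation of $\bar\phi$ is at most $4Mm$, so $\|\Delta_t\bar\phi\|_{\mathbb R}^2\le8M^2m|t|$. Therefore
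$$2\|\hat f-\phi\|_{[-2,2]}\ge2\|\hat f-\bar\phi\|_{[-2,2]}\ge c_f\delta^s-M\sqrt{8m\delta}.$$

Take $\delta=\alpha m^{-2}$, so that $\sqrt{m\delta}=\alpha^{1/4}\delta^{1/4}\le\alpha^{1/4}\delta^s$. For a small $\alpha$, independent of $m$ and $\phi$, the right-hand side is at least $c_f\delta^s/2$. The density of $\pi$ is bounded below on $[-2,2]$, so Lemma 2.2 finishes the proof. □

The next lemma shows that only rejections and the two sets $D$, $\iota D$ matter at small scales. With $r$ as in (2.2), put $\|\phi\|_*^2=\int\phi^2/V_{2r+2}\,dx$, so that $\|V_r\|_*=1$.

**Lemma 4.1.** *Let $U$ be built on a design. For continuous $u$ with $\|u\|_V<\infty$, define $e_t$ by*
$$\Delta_t(u-Pu)=a\,\Delta_tu-S\Delta_{At}u-\tilde S\Delta_{t/A}u+e_t.\tag{4.1}$$
*For every $\eta>0$ there is $C_\eta$, independent of $u$, such that for $0<\delta\le1$,*
$$\sup_{|t|\le\delta}\|e_t\|_*\le\eta\sup_{|t|\le\delta}\|\Delta_tu\|_*+C_\eta\delta\|u\|_V.$$

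The proof is in Appendix C.

**Proposition 4.2.** *If $U$ is built on a design, then $P$ is $4s$-slow, where $s=3\log(1/\lambda)/\log A\le1/4$.*

*Proof.* Let $f\in\mathcal C$. We use (4.1) with $u=\hat f$, so that its left-hand side is $\Delta_tf$. Put
$$Y(\delta)=\sup_{|t|\le\delta}[\Delta_t\hat f],\qquad\Omega(\delta)=\sup_{|t|\le\delta}\|\Delta_t\hat f\|_J.$$
All the smallness conditions on $\lambda$ below involve only constants of the type $c_0,C_0$. Together they determine $\lambda_0$.

*Step 1: Localizing the error.* Outside $J$ we have $a\Delta_t\hat f=\Delta_tf-e_t$. By Lemma 2.2,
$$\|\Delta_t\hat f\|_*\le\|\Delta_t\hat f\|_J+(1-\rho)^{-1}(\|\Delta_tf\|_*+\|e_t\|_*).$$
Insert this in Lemma 4.1, absorb the term in $e_t$, and use $\|e_t\|_J\le C\|e_t\|_*$. The potential is already fixed, so $\eta$ can be taken as small as we need. We obtain a constant $C_1$, independent of $f$, such that for $|t|\le\delta\le1$,
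$$\|e_t\|_J\le\lambda^2\Omega(\delta)+R(\delta),\qquad R(\delta):=\lambda^2|J|^{1/2}\sup_{|t|\le\delta}\|\Delta_tf\|_*+C_1\delta\|f\|_V.\tag{4.2}$$

*Step 2: Passing from one scale to the next.* Put $\Gamma(\delta)=\sup_{|t|\le\delta}\|\Delta_tf\|_J+R(\delta)$, and let $\delta\le1/A$. By (4.1), (4.2), and Lemma 3.3,
$$c_0\lambda\,\Omega(\delta)\le C_0\lambda^2Y(A\delta)+C_0\lambda^2\Omega(\delta)+\Gamma(\delta).$$
For small $\lambda$ this yields
$$\Omega(\delta)\le C_0\lambda Y(A\delta)+C_0\lambda^{-1}\Gamma(\delta).\tag{4.3}$$
Now apply $[\,\cdot\,]$ to (4.1), using $a\le1$ and the lower bound on $S$. Together with (4.3), this gives, for small $\lambda$,
$$Y(\delta)\ge c_0\lambda^2Y(A\delta)-C_0\lambda^2\Omega(\delta)-\Gamma(\delta)\ge\lambda^3Y(A\delta)-2\Gamma(\delta).\tag{4.4}$$

*Step 3: The exceptional subspace.* The quantity $N(f)=\sup_{0<\delta\le1}\Gamma(\delta)/\delta$ is a continuous seminorm on $\mathcal C$. Define
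$$Z(\delta)=Y(\delta)-\frac{4N(f)}{\lambda^3A}\,\delta,\qquad\mathcal L=\{f\in\mathcal C:Z\le0\text{ on }(0,1]\}.$$
The set $\mathcal L$ is closed, since each $Z(\delta)$ is continuous in $f$.

As $\lambda^3A\ge2$, (4.4) implies $Z(\delta)\ge\lambda^3Z(A\delta)$. If $f\notin\mathcal L$, choose $\delta_0$ with $Z(\delta_0)>0$. Then $Y(\delta_0A^{-n})\ge\lambda^{3n}Z(\delta_0)$ for all $n\ge0$. Since $Y$ is nondecreasing and $\lambda^3=A^{-s}$,
$$Y(\delta)\ge c_f\delta^s\quad\text{for all }\delta\in(0,1].$$
Proposition 4.1 now gives Definition 1.1(i). It also follows that $\mathcal L=\{f:Y(\delta)=O(\delta)\text{ as }\delta\to0\}$, which is a linear subspace.

*Step 4: Cosines of high frequency are not exceptional.* Let $f(x)=\cos(\nu x)$ with $\nu>0$. Then
$$\Gamma(\delta)\le2|J|^{1/2}\min\{2,\nu\delta\}+C_1\delta.\tag{4.5}$$
Let $\Theta(\delta)$ be the supremum of $\Omega(\delta)$ over $\nu$. It is nondecreasing, and finite because $\|\hat f\|_V\le C$. Letting $\delta\to0$ in (4.3) gives
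$$\Theta(0+)\le C_0\lambda\Theta(0+)+C_0\lambda^{-1}|J|^{1/2},$$
and hence $\Theta(0+)\le C_0\lambda^{-1}|J|^{1/2}$.

For large $\nu$, take $t=\delta=\pi/\nu$, so that $\Delta_tf=-2f$. By (4.1), (4.2), and Lemma 3.3,
$$Y(\delta)\ge2[f]-C_0\lambda^2\Theta(A\delta)-2\lambda^2|J|^{1/2}-C_1\delta.$$
As $\nu\to\infty$, $[f]^2\to\frac12\int\tau^2=|J|/24$. Using (4.5) to bound $N(f)$, and $\lambda^3A\ge\lambda^{-9}$, we find
$$\liminf_{\nu\to\infty}Z(\pi/\nu)\ge\big(6^{-1/2}-C_0\lambda-8\pi\lambda^9\big)|J|^{1/2}>0$$
for small $\lambda$. Thus $\cos(\nu x)\notin\mathcal L$ for all large $|\nu|$.

*Step 5: The remaining frequencies.* Since $|x|^k/k!\le V(x)$, the map $\nu\mapsto\cos(\nu x)\in\mathcal C$ is analytic, with radius of convergence at least one at each real point. Its image in the Banach space $\mathcal C/\mathcal L$ is analytic and nonzero for large $|\nu|$, so it has finitely many real zeros. Its Taylor coefficients at $0$ cannot all vanish, so some $x^{2k}$ lies outside $\mathcal L$. This proves Definition 1.1(ii). □

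It remains to find designs with $\log A$ much larger than $\log(1/\lambda)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Whenever $F_1-F_0\in C_c^\infty$, the function
$$F_*(x)=F_1(x)+\sum_{k=1}^{T-1}\chi\Big(\frac{x-b_k}\ell\Big)\big(G_k(x-b_k)-F_1(x)\big)\tag{4.6}$$
is a template.

*Proof of Theorem* 1.1. We may assume that $\varepsilon\le1$. At the slope vector
$$(\gamma_1,\dots,\gamma_{T-2})=\Big(2,\dots,2,\frac{T-3}{T-2}\Big)$$
we have $q_k=k$ for $k\le T-2$, $q_{T-1}=0$, and $p=-1/(T-2)$. Fix a bounded neighbourhood of this vector on which $|\bar\gamma|$ and $Q$ are bounded by some $Q_0$. Since $\partial q_{T-1}/\partial\gamma_{T-2}\ne0$ at this vector, and algebraically independent vectors are dense, the neighbourhood contains such vectors with $A$ positive and arbitrarily large.

Take $b_k=3k\ell$ for $0\le k<T$, $b_T=0$, and $F_1=F_0$ in (4.6). Recall that $F_0(0)=0$ and $A\omega\le\ell/2$. For small $\ell$, the difference $F_*-F_0$ is therefore supported in $[-1,1]$ and is $O(\ell)$ in the supremum norm, uniformly over designs with slopes in our neighbourhood.

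We now choose the parameters in order. First fix $\ell$ so that this bound gives $\|U-U_0\|_{C^1}\le\varepsilon$ once $\zeta$ is small. Next put $\lambda=\min\{\lambda_0,\ell/(2Q_0)\}$. Finally choose slopes with $A\ge\lambda^{-12/\varepsilon}$. Proposition 4.2 applies, with $4s\le\varepsilon$. □

For Theorem 1.2, all the slopes have to lie in a short interval.

**Lemma 4.2.** *Let $I\subset(-2,2)$ be a nonempty open interval. There are $c_I,C_I>0$ such that, for every sufficiently large $T$, some algebraically independent $\gamma_1,\dots,\gamma_{T-2}\in I$ satisfy*
$$\gamma_{T-1},\bar\gamma\in I,\qquad Q\le C_I,\qquad A\ge e^{c_IT}.$$

The proof is in Appendix D.

*Proof of Theorem* 1.2. Assume again that $\varepsilon\le1$. By hypothesis $F_0(0)=0$ and $F_0'(0)\in(-2,2)$. Let $I\subset(-2,2)$ be the open interval of small radius $\alpha$ around $F_0'(0)$, and take slopes from Lemma 4.2.

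The primitive $T$th roots of unity become dense in the circle as $T\to\infty$. For large $T$ we can therefore choose one of them, $e^{i\vartheta}$, with $\gamma:=2\cos\vartheta\in I$. Put
$$b_k=T^{-2}\cos\Big(k\vartheta+\frac\pi{2T}\Big),\qquad\ell=T^{-4}.$$
Then $b_T=b_0$ and $b_{k-1}+b_{k+1}=\gamma b_k$. For $0\le j<k<T$,
$$|b_k-b_j|=\frac2{T^2}\Big|\sin\Big(\frac{(k+j)\vartheta}2+\frac\pi{2T}\Big)\sin\frac{(k-j)\vartheta}2\Big|\ge\frac2{T^2}\cdot\frac1T\cdot\frac2T=4\ell.$$
With $\lambda=\ell/(2C_I)$, these data form a design for all large $T$.

In (4.6), take
$$F_1(x)=F_0(x)+\chi(T^2x/4)\,(\gamma x-F_0(x)),$$
which equals $\gamma x$ for $|x|\le2T^{-2}$. Each function being cut off, here and in (4.6), vanishes at the centre of its cutoff. For large $T$, its derivative is at most $4\alpha$ in absolute value on the support of the cutoff. For $k=T-1$ this uses $|A/p|=|\gamma_{T-1}-\bar\gamma|\le2\alpha$.

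The summands in (4.6) have disjoint supports, so
$$\|F_*-F_0\|_{C^1}\le8\alpha(1+\|\chi'\|_\infty),\qquad\operatorname{supp}(F_*-F_0)\subset[-4T^{-2},4T^{-2}].$$
Choose $\alpha$ small, independently of $T$, and then $\zeta$ small. This gives $\|U-U_0\|_{C^2}\le\varepsilon$. Proposition 4.2 applies, with $4s\le12\log(2C_IT^4)/(c_IT)$. □

## 5. Applications

### 5.1. The approximation scheme for a subquadratic target

The potential $U_0(x)=\frac23(1+x^2)^{3/4}$ satisfies Assumption 1.1 with $l=3/2$. Given $h>0$, $T\ge3$, and $\varepsilon>0$, let $U$ be supplied by Theorem 1.1, and let $f(x)=\cos(tx)$ with $t$ outside the finite exceptional set. All the stated hypotheses of [13, Theorem 1.2] then hold.

Run the scheme on any partition into $m$ bounded intervals and their complement, with any representative points. Its output $\tilde f$ belongs to $\mathcal M_{2m+1}$, and so
$$\sigma_\pi^2(f+P\tilde f-\tilde f)\ge cm^{-\varepsilon}.$$
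For a uniform grid of mesh $\delta\le1$ on $[-1/\delta,1/\delta]$, the variance is thus at least $c\delta^{2\varepsilon}$. A bound of the form in [11] would give $O(\delta^2)$.

### 5.2. Nearly Gaussian targets

**Corollary 5.1.** *Let $0<h<2$ and $0<\varepsilon<1$. For every sufficiently large $T$ there is $U\in C^\infty(\mathbb R)$ with $1-\varepsilon\le U''\le1+\varepsilon$ whose HMC kernel is geometrically ergodic and $\varepsilon$-slow.*

*Proof.* Choose $\kappa$ within $\varepsilon/2$ of one so that $U_0(x)=\kappa x^2/2$ satisfies Assumption 1.2. Apply Theorem 1.2 with tolerance $\varepsilon/2$, and then Lemma 2.1. □

**Remark 5.1.** In this example we can take $\|F-F_0\|_\infty=O(T^{-2})$. The Gaussian recursion (1.2) is stable, so every proposal lies within $O(1/T)$ of the proposal for $U_0$ with the same position and momentum. The corollary holds for every large $T$, so it does not rely on the trajectory length being close to a multiple of the Gaussian half-period.

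## 6. Discussion

Smoothness, geometric ergodicity, and a condition number close to one do not secure any fixed rate exponent for these control variates across trajectory lengths. Such a rate requires a further hypothesis that excludes families of trajectories like $D$.

One candidate is the step-size condition (2.1) of [13]. It makes $v\mapsto x_T$ a diffeomorphism and is used in the proofs there, although their Theorem 1.2 does not impose it when $l<2$. Our examples violate it and say nothing about rates under it.

Our examples are one-dimensional, and they use a fixed step size and a fixed number of steps. The constant in the lower bound is not quantified and may be very small. We also do not decide whether a particular test function, such as $f(x)=x$, belongs to $\mathcal L$. Finally, some restriction on $\phi$ is unavoidable: if cells could be arbitrary measurable sets, they could follow the level sets of $\hat f$.

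## Appendix A. Proof of Lemma 2.1 under Assumption 1.2

*Proof.* Here $F(x)=2x\cos\theta+O(1)$ and $U(x)=\kappa x^2/2+O(1)$. By (1.2),
$$x_T=x\cos T\theta+hv\,\frac{\sin T\theta}{\sin\theta}+O(1),\qquad hv_T=-x\sin\theta\sin T\theta+O(1+|v|).$$
Since $\sin^2\theta=h^2\kappa(1-h^2\kappa/4)$, the energy change for fixed $v$ is
$$-\tfrac18h^2\kappa^2x^2\sin^2T\theta+O(1+|x|).$$
Hence $a(x)\to1$ as $|x|\to\infty$, and
$$PV_b(x)\le(1-a(x))V_b(x)+Ce^{b|x\cos T\theta|}=o(V_b(x)).$$
This is a geometric drift condition towards a compact set.

Let $B$ be a compact interval. There is a compact interval $B'$ whose image under $X(x,\cdot)$ contains $B$ for every $x\in B$. These maps are uniformly Lipschitz, and $w$ is bounded below on $B\times B'$. Thus $P(x,G)\ge c_B|G|$ for all $x\in B$ and Borel $G\subset B$. The chain is therefore irreducible and aperiodic, and compact sets are small. With the drift condition, this gives $V_b$-uniform ergodicity [10, Theorem 16.0.1]. □

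## Appendix B. Proof of Lemma 3.2

*Proof. Step 1: Vanishing continuants.* Let $n\le T-1$ and $i_1,\dots,i_n\in\{1,\dots,T-1\}$. We claim that $K(\gamma_{i_1},\dots,\gamma_{i_n})=0$ only if $(i_1,\dots,i_n)$ is $(1,\dots,T-1)$ or its reverse.

The polynomial $K_0=K(z_1,\dots,z_{T-1})$ has degree one in $z_{T-1}$. Its two coefficients are, up to sign, consecutive continuants, which are coprime by the recursion. Its root at $z_k=\gamma_k$, $k\le T-2$, is $\gamma_{T-1}$.

Suppose that $K_1=K(z_{i_1},\dots,z_{i_n})$ vanishes at $(\gamma_1,\dots,\gamma_{T-1})$. By algebraic independence, $K_0$ divides $K_1$ over the field $\mathbb Q(z_1,\dots,z_{T-2})$. By Gauss's lemma it does so in the polynomial ring.

The part of $K_1$ of highest total degree is $z_{i_1}\cdots z_{i_n}$. Hence $n=T-1$, $K_1=K_0$, and the word is a permutation. The monomials of degree $n-2$ in a continuant are obtained by deleting one adjacent pair of variables. The two words therefore have the same unordered adjacent pairs, which proves the claim.

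*Step 2: Piecewise polynomial functions.* Let $E\subset(-R,R)$, and let $F\in C^1$ equal $F_*$ on $E$. Suppose that $F$ is a polynomial of degree at least two on each of the finitely many components of $[-R,R]\setminus E$.

Fix $x$, and consider trajectories that stay in $(-R,R)$ and do not belong to $D\cup\iota D$. Fix also their itinerary, that is, the pieces containing $x_1,\dots,x_{T-1}$. Then (1.2) expresses each $x_k$ as a polynomial in $y$. We show that $x_T$ is not constant.

Suppose that $\deg x_{k+1}>\max\{0,\deg x_k\}$, as is true for $k=0$. Let $k'$ be the first time in $(k,T)$ at which a nonlinear piece is visited, or $T$ if there is none. For $k<i\le k'$,
$$x_i=K_ix_{k+1}+\alpha_ix_k+\beta_i,$$
where $\alpha_i,\beta_i$ are constants and $K_i$ is the continuant of the slopes at times $k+1,\dots,i-1$. Step 1 gives $K_i\ne0$, so $\deg x_i=\deg x_{k+1}$. If $k'<T$, then $\deg x_{k'+1}\ge2\deg x_{k'}$, and the argument restarts at $k'$.

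Thus $\deg x_T\ge1$. There are finitely many itineraries, so $\partial_yX(x,\cdot)$ has finitely many zeros among these trajectories.

*Step 3: Smooth functions.* Let $n$ be so large that $D\cup\iota D\subset(-n,n)^2$. For $F\in C^1$ equal to $F_*$ on $E$, put
$$d_n(F)=\sup_{|x|\le n}\big|\{y\in[-n,n]:\partial_yX=0,\ (x,y)\notin D\cup\iota D\}\big|.$$
By Fatou's lemma, the measure of the full zero set in $[-n,n]$ is upper semicontinuous in $(x,F)$, for the $C^1$ topology. By Lemma 3.1, the slice length of $D\cup\iota D$ is continuous in $x$ and independent of $F$. Hence $d_n$ is upper semicontinuous.

Let $\mathcal X$ be the Fréchet space of Schwartz functions vanishing on $E$. The set $\mathcal O_n=\{\zeta\in\mathcal X:d_n(F_*+\zeta)<1/n\}$ is open. To see that it is dense, fix $\zeta\in\mathcal X$ and an integer $k\ge1$. Choose $R>1$ so that trajectories from $[-n,n]^2$ stay in $(-R,R)$ for every $F$ within uniform distance one of $F_*+\zeta$.

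On each component of $[-R,R]\setminus E$, approximate $F_*+\zeta$ in $C^k$ by a polynomial of degree at least two with the same derivatives up to order $k$ at the endpoints. By Step 2, the resulting function has $d_n=0$.

The modification vanishes to order $k$ at the endpoints. It is therefore a $C^k$ limit of smooth functions supported inside the components. By upper semicontinuity, adding a close enough smooth approximation to $\zeta$ gives an element of $\mathcal O_n$. All these modifications are supported in $[-R,R]$ and $k$ is arbitrary, so $\mathcal O_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is dense in $\mathcal X$. Each of its elements satisfies (3.3). □

## Appendix C. Proof of Lemma 4.1

*Proof.* Let $|t|\le\delta\le1$, and let $\alpha>0$ be small. Call a term *negligible* if it is bounded pointwise by $C_\alpha\delta\|u\|_VV_r(x)$. Its $\|\cdot\|_*$ norm is then at most $C_\alpha\delta\|u\|_V$.

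By (2.1), $u-Pu=au-\int w\,u(X)\,dy$. By (2.2), $\Delta_t(au)-a\Delta_tu$ is negligible.

Choose a smooth $\beta_0:[0,\infty)\to[0,1]$ that equals zero on $[0,1]$ and one on $[2,\infty)$. Put $\beta=\beta_0(|\partial_yX|/\alpha)$. This function has a bounded gradient and vanishes on $D\cup\iota D$. We split $w$ into $\beta w$ and $(1-\beta)w$.

*The nondegenerate part.* For $u\in C_c^1$, integration by parts in $y$ gives, for almost every $x$,
$$\frac d{dx}\int\beta w\,u(X)\,dy=\int\Big[\partial_x(\beta w)-\partial_y\Big(\beta w\frac{\partial_xX}{\partial_yX}\Big)\Big]u(X)\,dy.$$
The bracket is bounded by $C_\alpha W$. By (2.2), $\Delta_t\int\beta w\,u(X)\,dy$ is negligible. This extends to all continuous $u$ with $\|u\|_V<\infty$ by dominated convergence.

*The designed part.* Up to a negligible term, $\Delta_t\int(1-\beta)w\,u(X)\,dy$ equals
$$\int\big((1-\beta)w\big)(x,y)\,\big[u(X(x+t,y))-u(X(x,y))\big]\,dy.\tag{C.1}$$
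By Lemma 3.1, the set of $y$ with $(x,y)\in D_j$ and $(x+t,y)\notin D_j$ has measure at most $C|t|$. The same holds for $\iota D_j$. By (3.1), the contribution of $D\cup\iota D$ to (C.1) is therefore $S\Delta_{At}u+\tilde S\Delta_{t/A}u$, up to a negligible term.

*The remainder.* The rest of (C.1) is an integral over
$$B_\alpha=\{|\partial_yX|\le2\alpha\}\setminus(D\cup\iota D).$$
For small $\alpha$, Lemma 2.3 gives $w\le Cg$ on $B_\alpha$, where $g=e^{-c(x^2+y^2)}$ and the constants do not depend on $\alpha$.

The function $x\mapsto\int\mathbf 1_{B_\alpha}g\,dy$ is upper semicontinuous, because $\{|\partial_yX|\le2\alpha\}$ is closed and the contribution of $D\cup\iota D$ is continuous. It is at most $Ce^{-cx^2}$, and by (3.3) it decreases to zero at every $x$ as $\alpha\downarrow0$. By Dini's theorem, its supremum $\mu_\alpha$ tends to zero.

For $|z|\le1$, put $R_z\phi(x)=\int(\mathbf 1_{B_\alpha}g)(x,y)\,|\phi(X(x+z,y))|\,dy$. By the Cauchy–Schwarz inequality,
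$$\|R_z\phi\|_*^2\le\mu_\alpha\iint g(x,y)\,\phi(X(x+z,y))^2\,dx\,dy\le C\mu_\alpha\|\phi\|_*^2.\tag{C.2}$$
For the last step, substitute $(x',y')=\iota(x+z,y)$. This preserves measure, and since $\iota$ is Lipschitz, $g(x,y)\le Ce^{-c'(x'^2+y'^2)}$ for some $c'>0$.

Let $u_\delta(x)=\delta^{-1}\int_0^\delta u(x+z)\,dz$. Both $\|u-u_\delta\|_*$ and $\delta\|u_\delta'\|_*$ are at most $\sup_{|z|\le\delta}\|\Delta_zu\|_*$. The remainder is bounded pointwise by
$$C\Big(R_t(u-u_\delta)+R_0(u-u_\delta)+\int_{-\delta}^\delta R_zu_\delta'\,dz\Big).$$
By (C.2), its norm is at most $C\mu_\alpha^{1/2}\sup_{|z|\le\delta}\|\Delta_zu\|_*$. Choose $\alpha$ so that $C\mu_\alpha^{1/2}\le\eta$. □

## Appendix D. Proof of Lemma 4.2

*Proof.* Put $M(z)=\begin{pmatrix}z&-1\\1&0\end{pmatrix}$, so that
$$\Pi_k:=M(\gamma_k)\cdots M(\gamma_1)=\begin{pmatrix}q_{k+1}&p_{k+1}\\q_k&p_k\end{pmatrix}.$$
Let $\mathcal P_n$ be the set of products of $n$ matrices $M(z)$ with $z\in I$. We first show that every $B\in SL_2(\mathbb R)$ lies in $\mathcal P_n$ for all large $n$.

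Three entries of $M(z_3)M(z_2)M(z_1)$ are $-z_2$, $z_1z_2-1$, and $1-z_2z_3$. This product is therefore a local homeomorphism into $SL_2(\mathbb R)$ wherever $z_2\ne0$. Choose $z\in I\setminus\{0\}$ and $N\ge3$ such that $M(z)^N$ is the identity. Then $\mathcal P_N$ contains a neighbourhood of the identity.

The powers of this neighbourhood increase to the whole connected group. Hence, for all large $j$ and all $0\le i<N$, we have $BM(z)^{-i}\in\mathcal P_{jN}$, and so $B\in\mathcal P_{jN+i}$.

Now choose distinct $z',z''\in I$ and put
$$\Lambda=\begin{pmatrix}1/2&0\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}-1&1/(z'-z'')\\-z'&z''/(z'-z'')\end{pmatrix}.$$
Both have determinant one, so there is $n_0$ such that both lie in $\mathcal P_n$ for all $n\ge n_0$. Write $T-2=jn_0+n_1$ with $n_0\le n_1<2n_0$. Choose slopes in $I$ that form $j$ blocks of length $n_0$ with product $\Lambda$, followed by one block of length $n_1$ with product $B$. Then $\Pi_{T-2}=B\Lambda^j$, and so
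$$A=2^j,\qquad p=\frac{2^j}{z'-z''},\qquad\gamma_{T-1}=z',\qquad\bar\gamma=z''.$$

Each $\Pi_k$ is a product of at most $2n_0$ matrices $M(z)$ with some $\Lambda^i$, $i\le j$, on the right. Hence $|q_k|$ and $2^{-j}|p_k|$ are bounded independently of $T$, and so is $Q$.

Finally, perturb the slopes slightly to make them algebraically independent. By continuity, the conclusions persist with slightly worse constants. □

## Appendix E. Proof of Proposition 1.1

*Proof.* For $T=1$ we have $X=y$, and for $T=2$ we have $X=F(y)-x$. Fix $0<t\le1/2$, and put $O\phi=\max\{|\Delta_t\phi|,|\Delta_{-t}\phi|\}$. In either case, (2.1) and (2.2) give
$$O(P\phi)\le P(O\phi)+Ct\|\phi\|_VV_r.$$
From here on, constants may depend on $f$. By Lemma 2.1, $\|P^nf\|_V\le C$ and $P^nV_r\le CV_r$ for all $n$, and $O(P^nf)\le Ce^{-cn}V$. Iteration therefore yields
$$O(P^nf)\le C\min\{(n+1)t,\,e^{-cn}\}\,V_r.$$
Summing over $n$ gives $O\hat f\le Ct\log^2(1/t)\,V_r$.

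For large $m$, divide $[-\log m,\log m]$ into $m-2$ equal cells. Let $\phi$ equal the midpoint value of $\hat f$ on each cell, and zero outside. Since $\pi$ has all exponential moments,
$$\mathbb E_\pi(\hat f-\phi)^2\le Cm^{-2}\log^6m\;\mathbb E_\pi(V_r^2)+Cm^{-2}\,\mathbb E_\pi(V^4).$$
Lemma 2.2 completes the proof. □

## References

[1] Bedford, T. (1989). The box dimension of self-affine graphs and repellers. *Nonlinearity* **2**, 53–71.

[2] Bou-Rabee, N. (2026). Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. Preprint, arXiv:2611.32322.

[3] Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. R. Statist. Soc. B* **74**, 133–161.

[4] Dong, K., Luo, Y. and Ma, T. (2019). On the expressivity of neural networks for deep reinforcement learning. Preprint, arXiv:1910.05927.

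[5] Durmus, A., Gruffaz, S., Kailas, M., Saksman, E. and Vihola, M. (2023). On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. Preprint, arXiv:2307.03460.

[6] Durmus, A., Moulines, E. and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* **48**, 3545–3564.

[7] Franks, J. (1971). Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.* **158**, 301–308.

[8] Kaplan, J. L., Mallet-Paret, J. and Yorke, J. A. (1984). The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* **4**, 261–281.

[9] Liu, S., Titsias, M. K. and Dellaportas, P. (2026). Transformed samplers with variance reduction. Preprint, arXiv:2610.10870.

[10] Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edn. Cambridge University Press.

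[11] Mijatović, A. and Vogrinc, J. (2018). On the Poisson equation for Metropolis–Hastings chains. *Bernoulli* **24**, 2401–2428.

[12] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Prob.* **2**, 13–25.

[13] Su, Z. and Yao, Z. (2025). On the variance reduction of Hamiltonian Monte Carlo via an approximation scheme. *J. Appl. Prob.*, doi:10.1017/jpr.2025.10025.

[14] Wang, T., Herbert, S. and Gao, S. (2023). Fractal landscapes in policy optimization. Preprint, arXiv:2310.15418.
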